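# Relative Error for $\ell_p$ Sketch-and-Solve Costs Dimension $d^{\Theta(1/\sqrt{\varepsilon})}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend and Wang recently proposed an $\ell_p$ version of oblivious subspace injection (OSI) and proved that it makes sketch-and-solve a constant-factor method for $\ell_p$ regression. We ask how small such a sketch can be, and how accurate the estimator can be at a given size. For $p\ne2$, their isotropy condition forces the sketch to sample coordinates and to keep nearly all of them. For $1<p<2$, the definition can be repaired by asking for upper control only in probability. With $d$ unknowns and sketch dimension $d^\gamma$, the best injectivity parameter is then $1-1/\gamma$, which guarantees an excess error of order $1/\gamma$. We show that the true order is $1/\gamma^2$. As $d\to\infty$, the best approximation factor of any oblivious sketch converges to an explicit Kantorovich constant, and the dense $p$-stable sketch attains it. Consequently, the critical sketch dimension for relative error $\varepsilon$ is $d^{\gamma}$ with $\gamma\sim(8(p-1)\varepsilon)^{-1/2}$, and dimension $d^{1+o(1)}$ gives no constant factor.

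## 1. Introduction

Sketching replaces a tall regression problem by a short one whose equations are random combinations of the original equations; see Woodruff [21] and Martinsson–Tropp [14]. Let $A\in\mathbb R^{n\times d}$ have full column rank and let $b\notin\operatorname{range}(A)$. For a sketch $\Omega\in\mathbb R^{n\times k}$, the $\ell_p$ sketch-and-solve estimator and its approximation factor are

$$
\widetilde x\in\operatorname*{argmin}_x\|\Omega^\top(Ax-b)\|_p,\qquad 
\mathcal R(\Omega;A,b)=\frac{\|A\widetilde x-b\|_p}{\min_x\|Ax-b\|_p}.\tag{1.1}
$$

If there are several minimizers, $\mathcal R$ is the supremum over them. The sketch is *oblivious* if its law does not depend on $A$ or $b$.

For $p=2$, the best oblivious sketch is known exactly; see Epperly–Webber [8]. For $p<2$, the classical tool is a subspace embedding made of stable random variables, due to Sohler–Woodruff [18] and Meng–Mahoney [15]. Its distortion is $O((d\log d)^{1/p})$, and Wang–Woodruff [20] showed that this is optimal up to logarithms when $k$ is polynomial in $d$. A one-sided property is therefore needed. Following Camaño, Epperly, Meyer, and Tropp [4], and responding to Problem 5.3 of [2], Townsend and Wang [19] proposed the following one.

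**Definition 1.1.** Let $1\le s\le n$, $\alpha\in(0,1]$, and $\rho\in[0,1)$. A random $\Omega\in\mathbb R^{n\times k}$ is an $(s,\alpha,\rho)$-OSI$_p$ if it satisfies:

1. **$p$-isotropy:** $\mathbb E\|\Omega^\top z\|_p^p=\|z\|_p^p$ for all $z\in\mathbb R^n$.
2. **Injectivity:** for each $s$-dimensional subspace $V$, with probability at least $1-\rho$, all $v\in V$ satisfy $\|\Omega^\top v\|_p^p\ge\alpha\|v\|_p^p$.

They deduced a constant bound on $\mathcal R$ and left the construction of such sketches open.

In this paper, we show that an OSI$_p$ with $p\neq2$ must have $k\ge(1-\rho)^{1/s}n$. We then determine what the estimator can achieve, for $1<p<2$, with a sketch that does compress. We work in the regime

$$
d\to\infty,\qquad \frac{\log k}{\log d}\to\gamma\in(1,\infty),\qquad \alpha_\star:=1-\frac1\gamma.\tag{1.2}
$$

With $q=p/(p-1)$, the answer involves the generalized Kantorovich constant

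$$
\kappa_p(\alpha)=\max_{0\le\theta\le1}\frac{(\theta+(1-\theta)\alpha^q)^{1/q}}{\theta+(1-\theta)\alpha}
=\frac{1-\alpha^q}{p^{1/p}q^{1/q}(1-\alpha)^{1/q}(\alpha-\alpha^q)^{1/p}}.\tag{1.3}
$$

We prove that the dense $p$-stable sketch has $\mathcal R\le\kappa_p(\alpha_\star)+o(1)$ on every problem (Theorem 3.3). We also prove that, for large $n$, every oblivious sketch has $\mathcal R\ge\kappa_p(\alpha_\star)-o(1)$ on some problem (Theorem 4.5). Both statements hold with probability tending to one.

The usual argument from injectivity gives only $\alpha_\star^{-1/p}$. For $p=3/2$ and $k=d^2$, that bound is about $1.587$, while the true constant is about $1.122$. For large $\gamma$,

$$
\alpha_\star^{-1/p}=1+\frac1{p\gamma}+O(\gamma^{-2}),\qquad 
\kappa_p(\alpha_\star)=1+\frac1{8(p-1)\gamma^2}+O(\gamma^{-3}).\tag{1.4}
$$

The closest earlier upper bounds concern $p=1$. Building on Clarkson–Woodruff [5], Munteanu, Omlor, and Woodruff [16] obtained the factor $1+1/c$ in dimension $d^{1+c}\operatorname{polylog}n$, and the factor $1+\varepsilon$ in dimension $(d\log(n)/\varepsilon)^{O(1/\varepsilon)}$. For least squares, the error is known to be quadratic in the distortion of a two-sided embedding [7], but no embedding of bounded distortion exists in our regime. For $1<p<2$, we know of no earlier upper bound for (1.1) with exponent $o(1/\varepsilon)$, and no lower bound that is superlinear in $d$.

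Our lower bound is specific to the estimator (1.1). Li, Lin, and Woodruff [12] reach relative error $\varepsilon$ in dimension $\widetilde O(d/\operatorname{poly}(\varepsilon))$ by solving the sketched problem in $\ell_r$ with $r<p$. Theorem 4.5 shows that some such change of estimator is necessary.

Section 2 shows that OSI$_p$ forces sampling and repairs the definition. Section 3 analyzes the stable sketch, and Section 4 proves that it is optimal.

Except in Theorem 2.1, we fix $1<p<2$ and write $\|\cdot\|=\|\cdot\|_p$. The map $J(t)=|t|^{p-1}\operatorname{sgn}t$ acts entrywise on vectors, and the $\epsilon_i$ are independent random signs. Constants may depend on $p$, $\gamma$, and any subscripts. All limits are uniform in the matrices involved.

## 2. OSI$_p$ forces sampling

### 2.1. No dimension reduction under $p$-isotropy

When $p=2$, random signs remove the cross terms in $\mathbb E\|\Omega^\top z\|_p^p$. For other $p$ they cannot. The reason is the equality case of Clarkson's inequality, which Lamperti [10] used to describe the isometries of $L_p$.

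**Theorem 2.1.** *Let $1\le p<\infty$ and $p\ne2$. If $\Omega$ is $p$-isotropic, then almost surely each column has at most one nonzero entry. If $\Omega$ is an $(s,\alpha,\rho)$-OSI$_p$, then $k\ge(1-\rho)^{1/s}n$.*

*Proof.* The expression $|u+v|^p+|u-v|^p-2|u|^p-2|v|^p$ has a fixed sign and vanishes only if $uv=0$. For $i\ne i'$, put $u=\Omega_{ij}$ and $v=\Omega_{i'j}$, and sum over $j$. Isotropy at $e_i\pm e_{i'}$, $e_i$, and $e_{i'}$ shows that the sum has mean zero. Hence every term vanishes almost surely.

It follows that at most $k$ rows are nonzero. Injectivity on a coordinate subspace requires all $s$ corresponding rows to be nonzero. If $k\le n$, averaging over coordinate subspaces gives $1-\rho\le\binom ks/\binom ns\le(k/n)^s$. ∎

### 2.2. Upper control in probability rescues dimension reduction

The regression bound in [19] uses isotropy only to control one vector with good probability. Call $\Omega$ a *weak $(s,\alpha,\rho)$-OSI$_p$* if it satisfies injectivity and

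$$
\mathbb P\{\|\Omega^\top z\|\le\|z\|\}\ge1-\rho\qquad\text{for every }z.
$$

This is essentially the lopsided embedding property of [12, 16]. For $s=d+1$ it gives $\mathcal R\le\alpha^{-1/p}$ with probability at least $1-2\rho$.

Let $s_1>s_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $s^{-2}ds$. We call the law of $\sum_\ell\epsilon_\ell s_\ell^{1/p}$ *standard $p$-stable*. Let $\omega$ have independent entries with this law. We use two standard facts [17]. First, $\langle\omega,y\rangle/\|y\|$ is again standard, and $\mathbb P\{|\langle\omega,y\rangle|^p>t\}\le C\|y\|^p/t$. Second, for vectors $v_i$ and probability weights $\pi_i>0$, there is the LePage series

$$
\sum_i\omega(i)v_i\overset{d}{=}\sum_{\ell\ge1}s_\ell^{1/p}\Theta_\ell,\tag{2.1}
$$

where the $\Theta_\ell$ are independent and equal $\pm\pi_i^{-1/p}v_i$ with probability $\pi_i/2$ each. Here $s_1$ has density $s^{-2}e^{-1/s}$, and $\sum_{\ell\ge2}\mathbb E s_\ell^{2/p}<\infty$ because $1<2/p<2$.

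The *stable sketch* has independent columns $\omega_1,\dots,\omega_k$ distributed as $\omega$.

**Lemma 2.2.** *Let $g:\mathbb R^2\to\mathbb R$ be even, $p$-homogeneous, and locally Hölder of order $p-1$. Suppose $1\le\|y\|^p+\|r\|^p\le C_0$, and put $x=(\langle\omega,y\rangle,\langle\omega,r\rangle)$. Then, for $T\ge2$,*

$$
\mathbb E[g(x);\ \|x\|^p\le T]=\log T\sum_i g(y_i,r_i)+O_{g,C_0}(1).
$$

*Proof.* Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,1]$ and $0$ beyond $2$, and put $g_T(x)=g(x)\chi(\|x\|^p/T)$. By the tail bound, replacing the sharp cutoff by $g_T$ costs $O(1)$. Homogeneity gives, uniformly in $T$,

$$
|g_T(u+v)-g_T(u)|\le C\big(\|u\|\|v\|^{p-1}+\|v\|^p\big).
$$

Apply (2.1) with $\pi_i$ proportional to $|y_i|^p+|r_i|^p$. Let $u$ be the first term and $v$ the rest. Then $v$ has bounded second moment, and $u$ has bounded moments of every order below $p$. Since $2/(3-p)<p$, Hölder's inequality bounds the mean of the right side. Finally, integrating against the density of $s_1$ gives $\mathbb Eg_T(u)=(\log T+O(1))\sum_ig(y_i,r_i)$. ∎

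**Proposition 2.3.** *Let $\Omega$ be the stable sketch and let $\dim V=s$. With probability at least $1-1/k$, every unit vector $v\in V$ satisfies*

$$
\sum_j\min\{|\langle\omega_j,v\rangle|^p,k\}\ge k\Big(\log\frac{k}{s\log k}-C\Big).\tag{2.2}
$$

*For each fixed unit vector $z$, $\|\Omega^\top z\|^p/(k\log k)\to1$ in probability as $k\to\infty$.*

*Proof.* Let $P$ and $P_k$ be the law of $\omega$ and the empirical law of the columns. The relative Vapnik–Chervonenkis inequality [3, Theorem 5.1] states that, with probability at least $1-1/k$, every set $S$ in a class with growth function $\Pi$ satisfies

$$
P_k(S)\ge P(S)-2\sqrt{P(S)\log(4k\,\Pi(2k))/k}.
$$

Each set $\{|\langle\omega,v\rangle|^p>t\}$ is a union of two half-spaces in $s$ variables, so $\log\Pi(2k)\le Cs\log k$. Integrate over $0<t<T=k/(s\log k)$. The main term is at least $\log T-C$ by Lemma 2.2. The error is $O(1)$ because $P(S)\le C/t$. This proves (2.2).

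For the second claim, truncate each $|\langle\omega_j,z\rangle|^p$ at $k\sqrt{\log k}$. With probability $1-o(1)$ nothing changes. The truncated sum has mean $(1+o(1))k\log k$ and variance $O(k^2\sqrt{\log k})$. ∎

Thus, in the regime (1.2), a rescaled stable sketch is a weak $(d+1,\alpha_\star-o(1),o(1))$-OSI$_p$ for every $n$. This is the $\ell_p$ counterpart of the trade-off in [16]. Corollary 4.2 shows that $\alpha_\star$ cannot be improved.

## 3. Sketch-and-solve with the stable sketch

The entries of a sketched residual spread their $p$th powers evenly over about $\log k$ scales. We show that the estimator can overfit only on the top $\log d$ of them. There, a typical equation is either almost interpolated or almost unaffected by its own presence. As a result, the estimator behaves like weighted regression with weights in $[\alpha_\star,1]$. The method is leave-one-out analysis, as used for robust regression in [6].

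Put $\Phi(z,u)=\sum_j\min\{|u_j|^p,|z_j|^{p-2}u_j^2\}$, where a term is $|u_j|^p$ if $z_j=0$. Then $\Phi(z,tu)$ lies between $|t|^p\Phi(z,u)$ and $t^2\Phi(z,u)$. We use the elementary estimates

$$
\|z+u\|^p-\|z\|^p-p\langle Jz,u\rangle\asymp\Phi(z,u),\tag{3.1}
$$

$$
\|w\|^p\le\Big(\sum_j|z_j|^{p-2}w_j^2\Big)^{p/2}\|z\|^{p(1-p/2)}.\tag{3.2}
$$

The first is familiar from [1], and the second is Hölder's inequality.

### 3.1. The effect of one sketched equation

Let $V=\operatorname{range}(A)$, and let $r$ be the optimal residual, scaled so that $\|r\|=1$. Put $\widetilde y=A\widetilde x-b$. Let $y^j\in r+V$ be the residual obtained when the column $\omega_j$ is deleted. For $k\ge d+2$ these vectors are almost surely unique. Define $a_j$ and $\sigma_j$ by

$$
a_j=\langle\omega_j,y^j\rangle,\qquad \langle\omega_j,\widetilde y\rangle=\sigma_ja_j.
$$

For $v\in V$, put $D_j(v)=\sum_{l\ne j}\Phi(\langle\omega_l,y^j\rangle,\langle\omega_l,v\rangle)$. By (3.1) and optimality, $D_j(v)$ is comparable to the increase of the reduced objective from $y^j$ to $y^j+v$. The cost of interpolating an equation $\omega$ is

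$$
E_j(\omega)=\inf\{D_j(v):v\in V,\ \langle\omega,y^j+v\rangle=0\}.
$$

This cost does not change when $\omega$ is rescaled.

**Lemma 3.1.** *The following hold almost surely.*

*(a) We have $0<\sigma_j<1$, $D_j(\widetilde y-y^j)\le C|a_j|^p$, and*

$$
c\Big(\frac{\sigma_j}{1-\sigma_j}\Big)^{p-1}\le\frac{E_j(\omega_j)}{|a_j|^p}\le\frac C{(1-\sigma_j)^2}.
$$

*(b) For $t>0$ and $0<\eta<1$, at most $Cd/\eta^2$ indices satisfy both $t\le|a_j|\le2t$ and $\sigma_j\le1-\eta$.*

*Proof.* (a) Let $\varphi(h)$ be the least increase of the reduced objective subject to $\langle\omega_j,v\rangle=-ha_j$. This function is convex. Up to constants, it lies between $|h|^pE$ and $h^2E$, where $E=E_j(\omega_j)\in(0,\infty)$. The number $h=1-\sigma_j$ minimizes $\varphi(h)+|1-h|^p|a_j|^p$, so $0<h<1$.

Comparison with $h=0$ gives $\varphi(h)\le|a_j|^p$, which proves both upper bounds. The lower bound follows from the first-order condition, since $p\sigma_j^{p-1}|a_j|^p\le\varphi(2h)/h\le Ch^{p-1}E$.

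(b) Let $S$ be the set of such indices. Put $z=\Omega^\top\widetilde y$ and $u^j=\Omega^\top(y^j-\widetilde y)$. Since $\langle Jz,u^j\rangle=0$ and $y^j$ solves the reduced problem, (3.1) gives

$$
c\sum_{l\ne j}\Phi(z_l,u^j_l)\le pJ(z_j)u_j^j\le p(2t)^p\qquad(j\in S).
$$

For $l\in S$ we have $|z_l|\le2t$. The display therefore gives first $|u_l^j|\le Ct$ and then $\sum_{l\in S}(u_l^j)^2\le Ct^2$. Also $|u_j^j|\ge\eta t$.

The matrix $(u_l^j/u_j^j)_{l,j\in S}$ thus has trace $|S|$, rank at most $d$, and squared Frobenius norm at most $C|S|/\eta^2$. The inequality $(\operatorname{tr})^2\le\operatorname{rank}\cdot\|\cdot\|_F^2$ proves the claim. ∎

Put $N=k\log k$. Let $\mathcal G_j$ be the event that

$$
\sum_{l\ne j}|\langle\omega_l,r\rangle|^p\le2N,\qquad 
\sum_{l\ne j}|\langle\omega_l,v\rangle|^p\ge\tfrac12\alpha_\star N\|v\|^p\quad\text{for all }v\in\operatorname{span}(V,r).
$$

This event does not depend on $\omega_j$, and it implies $1\le\|y^j\|\le C$. Deleting one term of (2.2) costs at most $k$. Hence all the $\mathcal G_j$ hold together with probability $1-o(1)$. We now omit the index when $j=1$.

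**Lemma 3.2.** *For fixed $\eta\in(0,1/2)$,*

$$
\mathbb E[|a|^p;\ |a|^p\le k/d,\ \sigma\le1-\eta]=O_\eta(1),\tag{3.3}
$$

$$
\mathbb E[|a|^p;\ \mathcal G,\ |a|^p\le k,\ \eta\le\sigma\le1-\eta]=o(\log k).\tag{3.4}
$$

*Proof.* By exchangeability and Lemma 3.1(b),

$$
\mathbb P\{t\le|a|\le2t,\ \sigma\le1-\eta\}\le\frac{Cd}{\eta^2k}.\tag{3.5}
$$

Summing over dyadic $t$ proves (3.3).

For (3.4), define the seminorm $L(\omega)=\sup\{|\langle\omega,v\rangle|:v\in V,\ D(v)\le1\}$. By scaling, $|\langle\omega,v\rangle|\le L(\omega)\max\{1,D(v)\}^{1/p}$. We claim that, for fixed $\delta>0$,

$$
\mathbb P\{\mathcal G,\ L(\omega)>\delta\}\to0.\tag{3.6}
$$

Indeed, on $\mathcal G$ the variable $a$ is conditionally stable with scale in $[1,C]$. So $1/T\le|a|\le T$ with probability close to one for a large constant $T$. If also $L(\omega)>\delta$, then $E(\omega)\le\max\{1,T/\delta\}^2$, and Lemma 3.1(a) keeps $\sigma$ away from $1$. By (3.5), this has probability $O_{T,\delta}(d/k)$.

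Now condition on the other columns, and assume $\mathcal G$. Use (2.1) with $\pi_i=|y_i|^p/\|y\|^p$ to write $\omega=s^{1/p}\Theta+\omega'$. Here $s^{1/p}\Theta$ is the first term, and $\omega'$ contains the other terms and the coordinates where $y_i=0$. Note that $|\langle\Theta,y\rangle|=\|y\|$.

The event that $s<1$ or $|\langle\omega',y\rangle|>\delta s^{1/p}$ contributes $O_\delta(1)$ to (3.4), because $\mathbb E\langle\omega',y\rangle^2\le C$. Off this event, $|a|^p\asymp s$ for small $\delta$, so we may assume $1\le s\le Ck$.

Given $s$, adding an independent symmetric vector to $\omega'$ produces a copy of $\omega$. Hence $\mathbb P\{L(\omega')>\delta\mid s\}\le2\mathbb P\{L(\omega)>\delta\}$. After averaging over the other columns, (3.6) shows that the event $L(\omega')>\delta$ contributes $o(\log k)$.

On the remaining event, Lemma 3.1(a) gives $c_\eta s\le E(\omega)\le C_\eta s$. Choose $\delta$ so small that $|\langle\omega',y\rangle|$ and $|\langle\omega',v\rangle|$ are at most $s^{1/p}/10$ whenever $D(v)\le4C_\eta s$. If such a $v$ interpolates one of the equations $\omega$ and $\Theta$, then $tv$ interpolates the other for some $t\in[1/2,2]$. This gives first $E(\Theta)\le4E(\omega)$ and then $E(\omega)\le4E(\Theta)$.

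Thus $s$ lies in an interval that is determined by $\Theta$ and has bounded ratio of endpoints. Since $s$ is independent of $\Theta$ and has density at most $s^{-2}$, this event contributes $O_\eta(1)$. ∎

### 3.2. The Kantorovich bound

**Theorem 3.3.** *In the regime (1.2), the stable sketch satisfies, for every $\varepsilon>0$,*

$$
\sup_{n,A,b}\mathbb P\{\mathcal R(\Omega;A,b)>\kappa_p(\alpha_\star)+\varepsilon\}\to0.
$$

*Proof.* Write $\kappa=\kappa_p(\alpha_\star)$ and $g(u,v)=J(u)(u-v)$. Put

$$
a_j^\star=\langle\omega_j,r\rangle,\qquad m_j=|a_j|^p+|a_j^\star|^p,\qquad t_j=g(\sigma_ja_j,a_j^\star).
$$

Then $|t_j|\le2m_j$. Optimality of $\widetilde y$ in the direction $\widetilde y-r\in V$ gives $\sum_jt_j=0$.

We first localize this identity. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $0$ below $\kappa+\varepsilon/4$ and to $1$ above $\kappa+\varepsilon/2$. Set

$$
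\psi_j=\mathbf 1_{\mathcal G_j}\chi(\|y^j\|),\qquad \Sigma=\sum_j\psi_jt_j\mathbf 1\{m_j\le k\}.
$$

If any term of $\Sigma$ is nonzero, then $\|\Omega^\top\widetilde y\|^p\le\|\Omega^\top r\|^p\le3N$, and so $\sum_j|t_j|\le6N$. Hence $|\Sigma|\le6N$ always.

Since $\mathbb P\{\mathcal G_j,\ m_j>t\}\le C/t$, truncation at $N$ and Markov's inequality show that $\sum_jm_j\mathbf 1\{m_j>k\}=o(N)$ in probability. On $\mathcal G_j\cap\{m_j\le k\}$, Lemma 3.1(a) and (3.2) give

$$
N\|\widetilde y-y^j\|^p\le C(k+k^{p/2}N^{1-p/2})=o(N).\tag{3.7}
$$

Therefore $\Sigma=\chi(\|\widetilde y\|)\sum_jt_j+o(N)=o(N)$ in probability. Bounded convergence and exchangeability yield

$$
\mathbb E[\psi_1t_1;\ m_1\le k]=o(\log k).\tag{3.8}
$$

We next bound this expectation from below. Fix $\eta\in(0,1/2)$ and omit the index $1$. Since $g(\sigma a,a^\star)$ is close to $g(a,a^\star)$ when $\sigma>1-\eta$ and close to $0$ when $\sigma<\eta$,

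$$
\begin{aligned}
t&\ge g(a,a^\star)-C\eta m-4|a|^{p-1}m^{1/p}\mathbf 1\{\sigma\le1-\eta\},\\
t&\ge\min\{g(a,a^\star),0\}-C\eta^{p-1}m-4|a|^{p-1}m^{1/p}\mathbf 1\{\eta\le\sigma\le1-\eta\}.
\end{aligned}
$$

Use the first bound when $m\le k/d$ and the second when $k/d<m\le k$. We have $\mathbb E[m;\ \mathcal G,\ m\le k]=O(\log k)$. So the last terms contribute $o(\log k)$, by Hölder's inequality and Lemma 3.2. Lemma 2.2, applied conditionally on the other columns, evaluates the main terms:

$$
\mathbb E[\psi t;\ m\le k]\ge\big(\mathbb E[\psi W(y)]-C\eta^{p-1}-o(1)\big)\log k,\qquad W(y)=\sum_iw_i\,g(y_i,r_i).\tag{3.9}
$$

Here $w_i=\alpha_\star$ if $g(y_i,r_i)\ge0$, and $w_i=1$ otherwise. Hölder's inequality and (1.3) give

$$
\sum_iw_iJ(y_i)r_i\le\Big(\sum_iw_i^q|y_i|^p\Big)^{1/q}\le\frac{\kappa}{\|y\|}\sum_iw_i|y_i|^p.
$$

Hence $W(y)\ge\alpha_\star\varepsilon/4$ wherever $\psi>0$. Comparing (3.8) with (3.9) and letting $\eta\to0$ gives $\mathbb E\psi\to0$. Finally, (3.7) holds for $j=1$ with probability $1-o(1)$, so $\mathbb P\{\|\widetilde y\|>\kappa+\varepsilon\}\to0$. ∎

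## 4. No oblivious sketch does better

We test an arbitrary $\Omega$ on a matrix $U$ with independent stable entries. Li, Woodruff, and Yasuda [13] used such matrices to prove distortion lower bounds. The columns $Z_i$ of $\Omega^\top U$ are independent stable vectors. We show that a flat combination of them costs at most about $\alpha_\star$ times as much as a single one.

For regression this is not yet enough, because the estimator can use the other columns to cancel most of any one column. We therefore work modulo their span.

### 4.1. Sums of stable vectors partly cancel

Let $X$ be a quotient of $\ell_p^{k'}$, and let $\operatorname{lift}(x)$ be the shortest representative of $x\in X$. The vector $J\operatorname{lift}(x)$ annihilates the kernel of the quotient map, so it acts on $X$. For a *mask* $z\in\mathbb R^{k'}$, define

$$
K_z(x)=\min\Big\{\|u\|^p+\sum_j|z_j|^{p-2}w_j^2:\ u+w\text{ represents }x\Big\},
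$$

where $w_j=0$ is required if $z_j=0$. This is the cost of $x$ when entries smaller than the mask are discounted. It has the following properties.

- **(K1)** $K_z(x)$ is convex in $x$ and nonincreasing in each $|z_j|$. Also $K_z(tx)=t^pK_{z/t}(x)$ for $t>0$, and $K_z(x)\le\Phi(z,v)$ for each representative $v$ of $x$.
- **(K2)** $\mathbb EK_z(\sum_i\epsilon_ix_i)\le\sum_iK_z(x_i)$.
- **(K3)** $\|x\|_X^p\le(1+\eta)K_z(x)+C_\eta\|z\|^p$ for every $\eta>0$.

Property (K1) is immediate, and (K3) follows from (3.2) and Young's inequality. Property (K2) follows from the parallelogram law and the scalar inequality

$$
\tfrac12\big(|u+v|^p+|u-v|^p\big)\le(u^2+v^2)^{p/2}\le|u|^p+|v|^p-\big(1-\tfrac p2\big)\min\{|u|,|v|\}^p.\tag{4.1}
$$

Throughout this section, (1.2) holds and $\Lambda=(d/\log^3d)^{1/p}$.

**Lemma 4.1.** *Fix $\eta\in(0,1)$, and let $d$ be large. Let $X$ be a quotient of $\ell_p^{k'}$ with $k'\le2k$. Let $Z,Z'$ be independent copies of $\sum_i\omega(i)v_i$, where $v_i\in X$. Then there is a number $Q\ge0$ with the following properties.*

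*(a) $\mathbb P\{\|Z\|_X^p\ge Q\}\ge1-\eta$ and $\mathbb E\|Z\|_X\le C_\eta Q^{1/p}$.*

*(b) With probability at least $c_\eta>0$, the mask $z=\operatorname{lift}(Z)$ satisfies*

$$
\mathbb E\big[\min\{K_{\Lambda z}(Z'),Q/\eta\}\mid Z\big]\le(\alpha_\star+\eta)Q.
$$

*Proof.* If all $v_i=0$, take $Q=0$. Otherwise, rescale so that $\pi_i=\|v_i\|_X^p$ are probability weights. Then the $\Theta_\ell$ in (2.1) are unit vectors. The terms $s_\ell^{1/p}\Theta_\ell$ form a Poisson process with a symmetric intensity $\nu$. Let $Y_t$ be the sum of the terms with $s_\ell\le t$. Let $Q$ be the largest number with $\mathbb P\{\|Z\|_X^p<Q\}\le\eta$.

*Step 1: the size of $Z$.* Kleitman's theorem [9] states that a sum of $h$ randomly signed vectors of norm at least $\delta$, in any normed space, lies in a given open ball of radius $\delta$ with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}$. Applied to a large fixed number of the first terms of (2.1), it gives $Q\ge c_\eta$.

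Put $\theta=\eta/20$. For a small constant $t_1$, write $Y=Y_{t_1}$ and $H=\mathbb E\|Y\|_X^p$. The Poincaré inequality for Poisson processes [11, Theorem 18.7] bounds a variance by the $\nu$-integral of the expected squared effect of adding one point. Thus, for every $x\in X$,

$$
\operatorname{Var}\|Y+x\|_X\le\varsigma^2:=\int_0^{t_1}s^{2/p-2}\,ds.
$$

By symmetry, $\mathbb E\|Y+x\|_X\ge\mathbb E\|Y\|_X\ge H^{1/p}-\varsigma$. Conditioning on $Z-Y$, we find that $\|Z\|_X\le H^{1/p}-\varsigma(1+\sqrt{2/\eta})$ has probability at most $\eta/2$. On the other hand, $\mathbb P\{\|Z\|_X^p\le Q\}\ge\eta$. So we can fix $t_1$, depending only on $\eta$ and $p$, such that $H\le(1+\theta)Q$. Since $\mathbb E\|Z-Y\|_X\le\int_{t_1}^\infty s^{1/p-2}ds$, part (a) follows.

*Step 2: the cost at each scale.* Put $z=\operatorname{lift}(Y)$, and define

$$
\mu_z(s)=\mathbb E_\Theta K_{s^{-1/p}z}(\Theta),\qquad \mu(s)=\mathbb E\mu_z(s).
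$$

Both are nondecreasing in $s$, by (K1). The Mecke formula [11, Theorem 4.1] states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi\cup\{x\})\,d\nu(x)$ for a Poisson process $\Pi$ with intensity $\nu$. For $t\le t_1$ it gives

$$
\mathbb E\langle Jz,Y_t\rangle=\int_{\|x\|_X^p\le t}\mathbb E\langle J\operatorname{lift}(Y+x)-Jz,\ x\rangle\,d\nu(x).
$$

To see this, apply the formula to the terms with $t'<s_\ell\le t$, subtract $Jz$ using the symmetry of $\nu$, and let $t'\to0$. The integrand is nonnegative, as we now show.

The vector $v=\operatorname{lift}(Y+x)-z$ represents $x$, and

$$
\langle J(z+v)-Jz,v\rangle\ge(1-\theta)\Phi(C_\theta z,v)\ge(1-\theta)K_{C_\theta z}(x).
$$

The first inequality holds in each coordinate. When $|v_j/z_j|$ is large, the left side is at least $(1-\theta)|v_j|^p$. When this ratio is bounded, use $J'(u)=(p-1)|u|^{p-2}$. With $c_1=C_\theta^{-p}$, we obtain

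$$
(1-\theta)\int_0^{c_1t}\mu(s)\frac{ds}s\le\mathbb E\langle Jz,Y_t\rangle.\tag{4.2}
$$

*Step 3: only $\log k$ scales matter.* At $t=t_1$ the right side of (4.2) equals $H$. Now take $t_0=1/(k\log k)$. Each $\Theta_\ell$ has a lift of Euclidean norm at most one, so

$$
\mathbb E\|Y_{t_0}\|_X^2\le(2k)^{2/p-1}\int_0^{t_0}s^{2/p-2}ds=o(1).
$$

At $t=t_0$ the right side of (4.2) is therefore $o(H^{1/q})=o(Q)$. Put $\tau=\Lambda^{-p}\log d$. Since $\mu$ is nondecreasing,

$$
\int_0^\tau\mu(s)\frac{ds}s\le o(Q)+\frac{\log(\tau/(c_1t_0))}{\log(t_1/t_0)}\cdot\frac H{1-\theta}\le(\alpha_\star+o(1))\frac{1+\theta}{1-\theta}\,Q.
$$

By Markov's inequality, $\int_0^\tau\mu_z(s)\,ds/s\le(\alpha_\star+\eta/2)Q$ with probability at least $\theta/2$. Independently, $Z=Y$ with probability $e^{-1/t_1}$.

Finally, $Z'$ has no term with $s_\ell>\log d$, except with probability at most $1/\log d$. By (K1), (K2), and Fatou's lemma, the mean of $K_{\Lambda z}$ on the sum of its other terms is at most $\int_0^\tau\mu_z(s)\,ds/s$. This proves (b). ∎

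The case without a quotient already determines the best injectivity parameter.

**Corollary 4.2.** *Fix $\alpha$ and $\rho<1/2$, and let $\log n/\log d\to\infty$. If weak $(d,\alpha,\rho)$-OSI$_p$ sketches exist in the regime (1.2), then $\alpha\le\alpha_\star$.*

*Proof.* Let $U\in\mathbb R^{n\times d}$ have independent standard stable entries, and let $Z_i=\Omega^\top Ue_i$. Condition on $\Omega$, and apply Lemma 4.1 with $X=\ell_p^k$ and small $\eta$. By (a) and Markov's inequality, some fixed mask $z$ with $\|z\|^p\le C_\eta Q$ satisfies the bound in (b).

By Chebyshev's inequality, with probability $1-o(1)$ there is a set $I$ of at least $(1-\eta)d$ indices with $\sum_{i\in I}K_{\Lambda z}(Z_i)\le(\alpha_\star+2\eta)Qd$. Since $\Lambda^p=o(d)$, (K2) and (K3) give a sign vector $y$ supported on $I$ with $\|\Omega^\top Uy\|^p\le(\alpha_\star+O(\eta))Qd$.

Now apply Proposition 2.3 to $U^\top$. With probability at least $1-2\rho-\eta-o(1)>0$, we also have

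$$
Q\le\|Z_1\|^p\le(1+o(1))n\log n,\qquad\|\Omega^\top Uy\|^p\ge(\alpha-o(1))|I|\,n\log n.
$$

Compare the bounds and let $\eta\to0$. ∎

### 4.2. The cancellation survives in a regression problem

Fix $\Omega$ of rank greater than $d$. Let $U\in\mathbb R^{n\times(d+1)}$ have independent standard stable entries. The columns $Z_0,\dots,Z_d$ of $G=\Omega^\top U$ are almost surely linearly independent. Let $\delta$ be the distance from $Z_0$ to the span of the others.

We add a small penalty to keep coefficient vectors bounded. For a constant $M\ge1$, let $\lambda$ be the integer power of two in $(\delta/(2M),\delta/M]$, and set

$$
Ty=(Gy,\lambda y),\qquad f(\zeta)=\max_{\|Ty\|\le1}\langle\zeta,y\rangle^q,\qquad \Delta=\min_{y_0=1}\|Ty\|=f(e_0)^{-1/q},
$$

where the maximum is over $y$ with $\langle\zeta,y\rangle\ge0$. Then $\Delta\ge M\lambda$ and $f(\zeta)\le\lambda^{-q}\|\zeta\|_q^q$.

Independently of $U$, choose $m$ uniformly among the powers of two in $[d/\log^2d,\ d/\log d]$. Choose a uniformly random $m$-subset $B$ of $\{1,\dots,d\}$, and put

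$$
\xi=m^{-1/q}\sum_{i\in B}\epsilon_ie_i.
$$

Both $\xi$ and $e_0$ are unit vectors of $\ell_q$. The next result says that the sketch values them differently.

**Proposition 4.3.** *Fix $M'$ and $\beta>\alpha_\star+M^{-p}$. Then*

$$
\mathbb P\{\Delta\le M'\lambda\ \text{ and }\ f(\xi)<\beta^{1-q}f(e_0)\}\to0.
$$

*Proof.* Condition on $m$ and $B$, and write $\mathcal E=\{\Delta\le M'\lambda\}$. Fix a small $\eta$, and let $L$ be a large constant power of two, chosen in Step 2. Reserve a set $\mathcal M$ of $L$ indices outside $\{0\}\cup B$; these columns will supply the masks. Partition $B$ into blocks $P$ of size $L$, and put $\bar P=\{0\}\cup\mathcal M\cup P$.

For $\ell\ge0$, let $X_{P,\ell}$ be the quotient of $\ell_p^{k+d+1}$ by the vectors $(Z_i,\ell e_i)$ with $i\notin\bar P$. Denote its norm by $\|\cdot\|_{P,\ell}$, and identify $Z_i$ with $(Z_i,0)$. Given the columns outside $\bar P$, those in $\bar P$ are independent copies of a stable vector in this space.

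*Step 1: $\lambda$ is almost determined by the columns outside $\bar P$.* Let $y^0$ attain $\Delta$. On $\mathcal E$ we have $\|y^0\|\le M'$. By exchangeability, $\varepsilon_P=\mathbf 1_{\mathcal E}\sum_{i\in\mathcal M\cup P}|y_i^0|$ tends to zero in probability. On $\mathcal E$, the triangle inequality gives

$$
\|Z_0\|_{P,\ell}\le\Delta+\varepsilon_P\max_{i\in\mathcal M\cup P}\|Z_i\|_{P,\ell},\qquad\ell\in\{0,\lambda\}.\tag{4.3}
$$

Let $Q_0$ be given by Lemma 4.1 for $X_{P,0}$. Combine part (a), (4.3), and $\lambda\le\delta\le\|Z_0\|_{P,0}$. On $\mathcal E$, outside an event of probability $2\eta+o(1)$, we get

$$
Q_0^{1/p}/(2M')\le\lambda\le C_\eta Q_0^{1/p}/\eta.
$$

So $\lambda$ lies in a set $\mathcal L_P$ of at most $N_0$ powers of two, determined by the columns outside $\bar P$. The number $N_0$ does not depend on $L$.

*Step 2: most blocks have a good mask.* For each $\ell\in\mathcal L_P$, apply Lemma 4.1 to $X_{P,\ell}$ with parameter $\eta'=\eta/N_0$. Choose $L$ large in terms of $\eta'$. Then the following hold with conditional probability $1-O(\eta')$:

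- $\|Z_0\|_{P,\ell}^p\ge Q$, and $\|Z_i\|_{P,\ell}^p\le C_{\eta',L}Q$ for all $i\in\bar P$;
- some column in $\mathcal M$ gives a mask satisfying part (b), and we call the first such mask $z$;
- $\sum_{i\in P}\min\{K_{\Lambda z}(Z_i),Q/\eta'\}\le(\alpha_\star+2\eta')LQ$, by Chebyshev's inequality.

In the last sum, at most $\eta'L$ terms are truncated. Take a union bound over $\mathcal L_P$ and set $\ell=\lambda$. Then (4.3) gives $Q\le(1+\eta)\Delta^p$, outside a further event of probability $o(1)$.

Call $P$ *good* if there are an index $l(P)\in\mathcal M$ and a set $I_P\subseteq P$ of size at least $(1-\eta)L$ such that, with $z^P=\operatorname{lift}(Z_{l(P)})$ and all quantities computed in $X_{P,\lambda}$,

$$
\max_{i\in\bar P}\|Z_i\|_{P,\lambda}\le C_1\lambda,\qquad\sum_{i\in I_P}K_{\Lambda z^P}(Z_i)\le(\alpha_\star+4\eta)L\Delta^p.\tag{4.4}
$$

Here $C_1$, and $C_2,C_3$ below, may depend on $\eta,L,M'$ but not on $d$. We have shown that $\mathbb P\{\mathcal E,\ P\text{ is not good}\}\le O(\eta)+o(1)$. Discarding an event of probability $O(\sqrt\eta)+o(1)$, we may assume on $\mathcal E$ that all but a fraction $\sqrt\eta$ of the blocks are good.

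*Step 3: one mask serves all good blocks.* Let $z^*$ be the entrywise maximum of $|z^P|$ over the good blocks. We claim that $\|z^*\|^p\le C_3\lambda^p$.

For each index $l\in\mathcal M$ used by a good block, let $\bar z^l=Z_l+Tc^l$ be shortest among all choices of $c^l$ supported outside $\{0\}\cup\mathcal M$. If $l(P)=l$, then $z^P$ has this form. Hence $\|\bar z^l\|\le C_1\lambda$ and $\|c^l\|\le C_1$.

Let $v$ be the shortest representative of $T(c^l\mathbf 1_P)$ in $X_{P,\lambda}$. Then $\bar z^l-v$ represents $Z_l$, and $J\bar z^l$ annihilates both $v$ and $z^P-\bar z^l$. By (3.1) and (4.4),

$$
c\,\Phi(\bar z^l,z^P-\bar z^l)\le\|z^P\|^p-\|\bar z^l\|^p\le\|\bar z^l-v\|^p-\|\bar z^l\|^p\le C\|v\|^p\le C_2\lambda^p\|c^l\mathbf 1_P\|^p.
$$

In each coordinate, $|z_j^P|^p\le2^p|\bar z_j^l|^p+2^p\Phi(\bar z_j^l,z_j^P-\bar z_j^l)$. To bound the maximum over $P$, sum the first term over the at most $L$ indices $l$ and the second over the good blocks. The blocks are disjoint, so the claim follows.

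*Step 4: summing with random signs.* Let $I$ be the union of the sets $I_P$. For $i\in I_P$, the representative attaining $K_{\Lambda z^P}(Z_i)$ has the form $Z_i+Tc$ with $c$ supported outside $\bar P$. Put $y^i=e_i+c$. Then $y^i_i=1$, and $Ty^i$ is this representative with one zero coordinate replaced by $\lambda$. Computing the left side without a quotient, we obtain

$$
K_{\Lambda z^*}(Ty^i)\le K_{\Lambda z^P}(Z_i)+\lambda^p.
$$

Set $y=\sum_{i\in I}\epsilon_iy^i$, using the signs of $\xi$. Since $\Lambda^p=o(m)$, (K2), (K3), (4.4), and Step 3 give

$$
\mathbb E_\epsilon\|Ty\|^p\le(\alpha_\star+M^{-p}+O(\eta)+o(1))\,m\Delta^p.
$$

Also $\mathbb E_\epsilon\langle\xi,y\rangle=m^{-1/q}|I|\ge(1-2\sqrt\eta)m^{1/p}$. Since $\langle\xi,y\rangle\le f(\xi)^{1/q}\|Ty\|$, Hölder's inequality yields

$$
\mathbb E_\epsilon f(\xi)\ge(\alpha_\star+M^{-p}+O(\sqrt\eta)+o(1))^{1-q}f(e_0).
$$

Finally, $\|Ty\|\le1$ implies $\|y\|_2\le1/\lambda$. By the Efron–Stein inequality, $\lambda f(\xi)^{1/q}\in[0,1]$ has variance at most $4m^{-2/q}$ over the signs. Thus $f(\xi)-\mathbb E_\epsilon f(\xi)=o(\lambda^{-q})$ in probability, which is $o(f(e_0))$ on $\mathcal E$. Let $\eta\to0$. ∎

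To obtain the exact constant, we also need the directions $e_0$ and $\xi$ not to interact. This is why $m$ was chosen at random.

**Lemma 4.4.** *Uniformly for $t$ in a bounded subset of $[0,\infty)$,*

$$
f(te_0+\xi)=t^qf(e_0)+f(\xi)+o(\lambda^{-q})\quad\text{in probability}.
$$

*Proof.* Condition on $G$, and rescale so that $\lambda=1$. By duality,

$$
f(\zeta)=q\max_y\{\langle\zeta,y\rangle-\|Ty\|^p/p\}=\min\{\|u\|_q^q:T^\top u=\zeta\}.\tag{4.5}
$$

Let $y(\zeta)$ be the maximizer, and put $z(\zeta)=Ty(\zeta)$. Then $T^\top Jz(\zeta)=\zeta$ and $\|z(\zeta)\|^p=f(\zeta)$. Define the overlap $\operatorname{ov}(z,z')=\sum_j\min\{|z_j|,|z_j'|\}^p$, and let $h(m)=\mathbb E[f(\xi)\mid m]\in[0,1]$.

Take two copies $\xi,\xi'$ on disjoint random $m$-sets. Test $f(\xi\pm\xi')$ with $y(\xi)\pm y(\xi')$, and average over the sign. By (4.1),

$$
h(2m)-h(m)\ge c\,\mathbb E[\operatorname{ov}(z(\xi),z(\xi'))\mid m].
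$$

The left side telescopes over the values of $m$, whose number tends to infinity. Hence $\mathbb E\operatorname{ov}(z(\xi),z(\xi'))\to0$.

Nonnegative numbers satisfy $\sum_l\min\{u_l,v\}\le v+\sum_{l<l'}\min\{u_l,u_{l'}\}$. Apply this in each coordinate to $L$ copies of $\xi$ with disjoint supports. It gives $L\,\mathbb E\operatorname{ov}(z(\xi),z(e_0))\le1+o(1)$ for every fixed $L$, so this overlap also tends to zero.

Thus $z(\xi)$ and $z(e_0)$ are within $o(1)$ in $\ell_p$ of disjointly supported vectors. In (4.5), use $y=t^{q-1}y(e_0)+y(\xi)$ for the lower bound and $u=tJz(e_0)+Jz(\xi)$ for the upper bound. ∎

### 4.3. The matching lower bound

**Theorem 4.5.** *Assume (1.2) and $\log n/\log d\to\infty$. For every $R<\kappa_p(\alpha_\star)$, there is a random problem $(A,b)$ such that*

$$
\sup_{\Omega\in\mathbb R^{n\times k}}\mathbb P\{\mathcal R(\Omega;A,b)\le R\}\to0.
$$

*Consequently, every oblivious sketch has $\mathcal R>R$ with probability $1-o(1)$ on some fixed problem.*

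*Proof.* Choose $R_0>R$ and $\beta\in(\alpha_\star,1)$ with $\kappa_p(\beta)>R_0$.

*A problem in the plane.* For $\zeta_0>0$, let $(u,v)$ minimize $|u|^p+\beta|v|^p$ on the line $\zeta_0u+v=1$. Then

$$
\zeta_0u=\pi_\beta:=\frac{\zeta_0^q}{\zeta_0^q+\beta^{1-q}},\qquad(\zeta_0,1)=\frac{(u^{p-1},\beta v^{p-1})}{u^p+\beta v^p}.
$$

So $\|(u,v)\|\,\|(\zeta_0,1)\|_q$ equals the quotient in (1.3) with $\alpha=\beta$ and $\theta=u^p/(u^p+v^p)$. As $\zeta_0$ varies, $\theta$ covers $(0,1)$. Choose a compact interval of positive length in $(0,\infty)$ on which this quotient exceeds $R_0$. Let $\zeta_0$ be uniform on it, independently of $U$ and $\xi$.

*The regression problem.* Put $\zeta=\zeta_0e_0+\xi$. Choose $A$ and $b$ so that the residuals $Ax-b$ are exactly the vectors $Uy$ with $\langle\zeta,y\rangle=1$. The estimator selects the point $\widehat y$ of this hyperplane that minimizes $\|Gy\|$. The shortest point of the hyperplane has norm $1/\|\zeta\|_q$. Applying Proposition 2.3 to $U^\top$, we get

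$$
\mathcal R\ge(1-o(1))\|\widehat y\|\,\|\zeta\|_q
$$

with probability $1-o(1)$.

We may assume $\operatorname{rank}\Omega>d$. Indeed, $\mathcal R$ is infinite when $\Omega^\top A$ is not injective, and is continuous at $\Omega$ otherwise. The general case follows by perturbation, since our bounds are uniform and $R_0>R$.

On the hyperplane, $\|y\|^p\ge|y_0|^p+|1-\zeta_0y_0|^p$. The right side is convex in $y_0$, with minimum at $\zeta_0y_0=\pi_1>\pi_\beta$. Therefore $\zeta_0y_0\le\pi_\beta$ implies $\|y\|\|\zeta\|_q>R_0$. Since $\|\zeta\|_q\ge1$, it remains to show that

$$
\mathcal S=\{\zeta_0\widehat y_0>\pi_\beta,\ \|\widehat y\|\le R_0\}
$$

has probability tending to zero.

*The penalty is harmless on $\mathcal S$.* In the rest of the proof, $c$ and $C$ may depend on the choices above, but not on $M$ or $\eta$. On $\mathcal S$ we have $\widehat y_0\ge c$, and so $\|G\widehat y\|\ge c\delta\ge cM\lambda$. Hence

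$$
\|T\widehat y\|\le(1+C/M)\|G\widehat y\|\le(1+C/M)f(\zeta)^{-1/q}.\tag{4.6}
$$

Let $y'$ satisfy $y_0'=1$ and $\|Gy'\|=\delta$. Then $\|G\widehat y\|\le\delta/|\zeta_0+\langle\xi,y'\rangle|$. Since $\zeta_0$ has a bounded density, this is at most $\delta/\eta$ outside an event of probability $C\eta$. Off that event, $\mathcal S$ implies $\Delta\le\|T\widehat y\|/\widehat y_0\le M'\lambda$, with $M'=CM/\eta$.

*The contradiction.* Fix $\beta'\in(\alpha_\star,\beta)$, and take $M^{-p}<\beta'-\alpha_\star$. Put $t=M^{-1/2}$. By (4.6), Proposition 4.3, and Lemma 4.4, outside a further event of probability $o(1)$,

$$
\begin{aligned}
1+t\zeta_0\widehat y_0=\langle\zeta+t\zeta_0e_0,\widehat y\rangle
&\le\Big(1+\frac CM\Big)\Big(\frac{f(\zeta+t\zeta_0e_0)}{f(\zeta)}\Big)^{1/q}\\
&\le\Big(1+\frac CM\Big)\big(1+((1+t)^q-1)\pi_{\beta'}+o(1)\big)^{1/q}.
\end{aligned}
$$

Thus $\zeta_0\widehat y_0\le\pi_{\beta'}+CM^{-1/2}+o(1)$. The difference $\pi_\beta-\pi_{\beta'}$ is bounded below by a positive constant. For a large fixed $M$, this contradicts $\mathcal S$. Hence $\mathbb P(\mathcal S)\le C\eta+o(1)$ for every $\eta>0$.

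The last assertion of the theorem follows by averaging over $\Omega$. ∎

The function $\kappa_p$ decreases continuously from $\infty$ to $1$ on $(0,1)$. Let $\gamma_p(\varepsilon)$ solve $\kappa_p(1-1/\gamma)=1+\varepsilon$. By Theorems 3.3 and 4.5, relative error $\varepsilon$ is attainable with probability tending to one when $\gamma>\gamma_p(\varepsilon)$. When $\gamma<\gamma_p(\varepsilon)$, it is not attainable with any fixed positive probability. By (1.4),

$$
\gamma_p(\varepsilon)=\frac1{\sqrt{8(p-1)\varepsilon}}+O(1)\qquad(\varepsilon\to0).
$$

Padding a sketch with zero columns and letting $\gamma\downarrow1$ shows that dimension $d^{1+o(1)}$ gives no constant factor.

## 5. Conclusion

For $p\ne2$, exact $p$-isotropy leaves no room for dimension reduction. For $1<p<2$, upper control in probability does, and the best injectivity parameter in dimension $d^\gamma$ is $1-1/\gamma$. The best sketch-and-solve factor is $\kappa_p(1-1/\gamma)$, which is quadratically closer to one than the injectivity argument predicts.

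These results are limits as $d\to\infty$ with $p$ and $\gamma$ fixed, and the proofs do not give useful bounds at practical sizes. We also leave open whether a sparse sketch attains the same constant.
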